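\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\W}{\mathcal{W}_\gamma}
\newcommand{\D}{\mathcal{D}_\gamma}
\newcommand{\I}{\mathcal{I}_\gamma}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\Cv}{\mathrm{CD}_\gamma}
\newcommand{\Ric}{\mathrm{Ric}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}

\begin{document}
\title[Sub-Riemannian displacement convexity]{Sub-Riemannian Displacement Convexity and Its Obstruction via Generalized Density Manifold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
On a strictly sub-Riemannian manifold, the entropy is never semiconvex along Wasserstein geodesics. We determine, for closed contact manifolds, when a mobility $\rho^\gamma$ with $0<\gamma<1$ restores convexity. In dimension at least five, the $\gamma$--divergence is geodesically semiconvex for all small $\gamma$. In dimension three, it is semiconvex for no $\gamma$. On a closed Sasakian manifold of dimension $N\geq5$, a horizontal Ricci bound $K$ gives $(1-4/N)K$--convexity for $\gamma\leq (N^2-16)/(N^2-8)$. On the Heisenberg group $\HH^n$ with $n\geq 2$, convexity holds exactly up to a critical exponent $1-(1+o(1))n^{-2}$. Convexity is shown to be equivalent to a mean-field Bakry--\'Emery inequality, and to contraction of the heat flow with prefactor one. In higher corank and step, we give one sufficient and one necessary condition in terms of the Levi forms.
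\end{abstract}
\keywords{Sub-Riemannian geometry; Displacement convexity; Nonlinear mobility; Mean-field Bakry--\'Emery calculus; Heisenberg group; Yano's formula.}
\maketitle

\section{Introduction}
A lower bound on the Ricci curvature can be read from the convexity of the entropy along Wasserstein geodesics \cite{OV,vRS}. This convexity explains the contraction of the heat flow and the Log-Sobolev, Talagrand and HWI inequalities. It breaks down for hypoelliptic diffusions. On the Heisenberg groups, and on all strictly sub-Riemannian manifolds with a smooth positive measure, the entropy is not $\kappa$--convex for any $\kappa\in\R$ \cite{J,AS,RS}.

The heat flow has other gradient structures. For $0<\gamma<1$, it is the gradient flow of a power entropy, the $\gamma$--divergence, for the transport distance with mobility $\rho^\gamma$ of Dolbeault, Nazaret and Savar\'e \cite{DNS}. On Riemannian manifolds, Li \cite{Li} computed the Hessian of this divergence and expressed it through a mean-field Bakry--\'Emery operator. His formula has an additional term involving $\nabla\log\rho$, which he estimates pointwise.

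In this paper, we show that this term can compensate for the infinite negative curvature of a sub-Riemannian space. For closed contact manifolds, it does so for some $\gamma\in(0,1)$ if and only if the dimension is at least five (Theorem \ref{contact}). The obstruction is a Levi form of rank two (Theorem \ref{levi}). For Sasakian manifolds of dimension at least five, the convexity constant is an explicit multiple of the Ricci bound (Theorem \ref{sasaki}). For the Heisenberg groups, the admissible range of $\gamma$ approaches the classical value $1$ as the dimension grows, and we find the sharp rate (Theorem \ref{heis}). To our knowledge, these are the first strictly sub-Riemannian spaces on which an entropy is shown to be geodesically convex for a horizontal transport metric with nonconstant mobility.

In the literature, three kinds of substitutes for convexity have been developed. The first changes the interpolation inequality by sub-Riemannian distortion coefficients \cite{BKS,BR,BMR}. The second adds vertical derivatives to the Gamma calculus \cite{BG,FL}. The third allows a prefactor larger than one in the gradient and contraction estimates \cite{DM,Ku}, which corresponds to a convexity inequality with a defect \cite{St}. Here the inequalities keep their Riemannian form, and only the mobility and the matching entropy change. For nonlinear mobilities in Euclidean space, convexity and contraction are proved in \cite{DNS,CLSS,DNS2}. The closest precedent for our use of the additional term is \cite{DNS0}, where Beckner inequalities for elliptic diffusions follow from a nonlocal Bakry--\'Emery condition.

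Section \ref{s2} states the results. Section \ref{s3} reduces convexity to an inequality for the Hessian. Section \ref{s4} proves or disproves this inequality from the Levi forms. Section \ref{s5} derives the explicit constants from a generalized Bakry--\'Emery calculus.

\section{Main result}\label{s2}
Let $M$ be a connected smooth manifold, and let $H\subset TM$ be a bracket generating subbundle of rank $m$ with a smooth inner product $(\cdot,\cdot)$. Throughout the paper, one of the following holds:
\begin{itemize}
\item $M$ is closed, and $dx$ is a probability measure with smooth positive density;
\item $M$ is a Carnot group with a left-invariant metric on its first layer $H$, and $dx$ is a Haar measure.
\end{itemize}
We write $\nabla$ for the horizontal gradient, $\nabla\cdot$ for the divergence with respect to $dx$, $\Delta=\nabla\cdot\nabla$ and $P_t=e^{t\Delta}$. Pointwise norms are denoted by $|\cdot|$ and $L^2$ norms by $\|\cdot\|$. If $M$ is closed, $\lambda_1>0$ is the spectral gap of $-\Delta$.

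Let $\mathcal{P}$ be the set of probability measures if $M$ is closed. On a group, mass can reach infinity at finite cost when $\gamma$ is small \cite{DNS}, so there $\mathcal P$ is the set of nonnegative measures of mass at most one. In both cases $\mathcal P$ is compact in the vague topology.

Fix $\gamma\in(0,1)$. The {\em $\gamma$--divergence} and the {\em $\gamma$--Fisher information} of a density $\rho$ are
\begin{equation*}
\D(\rho)=\frac{\int\rho^{2-\gamma}dx-1}{(1-\gamma)(2-\gamma)},\qquad \I(\rho)=\int|\nabla\rho|^2\rho^{-\gamma}dx,
\end{equation*}
and $\D(\nu)=+\infty$ if $\nu$ is not absolutely continuous. The horizontal {\em $\gamma$--Wasserstein distance} is given by
\begin{equation*}
\W(\nu_0,\nu_1)^2=\inf\Big\{\int_0^1\!\!\int\frac{|j_s|^2}{\rho_s^\gamma}\,dx\,ds\colon\ \partial_s\nu_s+\nabla\cdot j_s=0\Big\}.
\end{equation*}
Here $\nu_s$ is a continuous path in $\mathcal{P}$ from $\nu_0$ to $\nu_1$, $\rho_s$ is the density of its absolutely continuous part, $j_s$ is a horizontal vector field, and $0/0=0$. Minimizers are called geodesics.

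\begin{definition}
We say that $\Cv(\kappa)$ holds if any $\nu_0,\nu_1\in\mathcal P$ with finite divergence and finite distance are joined by a geodesic such that, for all $s\in[0,1]$,
\begin{equation}\label{convex}
\D(\nu_s)\leq(1-s)\D(\nu_0)+s\D(\nu_1)-\frac{\kappa}{2}s(1-s)\W(\nu_0,\nu_1)^2.
\end{equation}
\end{definition}

\begin{theorem}[Contact manifolds]\label{contact}
Let $M$ be closed and let $H$ be a contact distribution, with any smooth metric and measure.
\begin{itemize}
\item[(i)] If $\dim M\geq5$, there are $\kappa\in\R$ and $\gamma_0\in(0,1)$ such that $\Cv(\kappa)$ holds for all $\gamma\in(0,\gamma_0]$. If moreover $b_1(M)=0$, any $\kappa<\lambda_1$ can be taken, with $\gamma_0$ depending on $\kappa$.
\item[(ii)] If $\dim M=3$, then $\Cv(\kappa)$ fails for every $\gamma\in(0,1)$ and every $\kappa\in\R$.
\end{itemize}
\end{theorem}

\begin{remark}
At $\gamma=0$ the metric is the $H^{-1}$ metric, and the divergence is $\lambda_1$--convex on every closed $M$. At $\gamma=1$ convexity fails on every contact manifold. Thus neither endpoint sees the dichotomy. Part (ii) also shows that part (i) does not follow by continuity from $\gamma=0$.
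\end{remark}

Theorem \ref{contact} comes from an algebraic criterion. A {\em Levi form} at $p\in M$ is a skew form $(X,X')\mapsto\lambda([X,X']_p)$ on $H_p$, where $\lambda\in T_p^*M$ annihilates $H_p$. Let $\mathcal L_p\subset\Lambda^2H_p^*$ be the space of Levi forms, and let $R_p\subset\Lambda^2H_p$ be its annihilator. Let $\mathfrak h_p$ be the free Lie algebra on $H_p$ modulo the ideal generated by $R_p$. Recall that $H$ is equiregular if, for each $k$, the brackets of length at most $k$ span a subbundle.

\begin{theorem}[Levi form criterion]\label{levi}
\leavevmode
\begin{itemize}
\item[(i)] Let $H$ be equiregular. Suppose that at each $p$ one of the following holds:
\begin{itemize}
\item[(a)] $\mathfrak h_p$ is finite dimensional;
\item[(b)] the step is at most two, and $\mathcal L_p\otimes\mathbb C$ contains no form of rank two.
\end{itemize}
Then there are $\kappa\in\R$ and $\gamma_0\in(0,1)$ such that $\Cv(\kappa)$ holds for all $\gamma\in(0,\gamma_0]$. On a Carnot group one can take $\kappa=0$.
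\item[(ii)] If $\mathcal L_p$ contains a form of rank two at some point $p$, then $\Cv(\kappa)$ fails for every $\gamma\in(0,1)$ and every $\kappa\in\R$.
\end{itemize}
\end{theorem}

\begin{example}[Carnot groups]
Condition (a) holds for quadratically presented groups of any step, since $\mathfrak h_p$ is then the Lie algebra of the group. Condition (b) holds for groups of Heisenberg type with $m\geq6$. Indeed, their complex Levi forms satisfy $J_\lambda J_{\bar\lambda}+J_{\bar\lambda}J_\lambda=-2|\lambda|^2I$, so the nonzero ones have rank at least $m/2$. Part (ii) applies to nonabelian free Carnot groups and to all nonabelian Carnot groups with $m\leq3$, such as the Engel group.
\end{example}

We next give explicit constants. On a Sasakian manifold, $dx$ is the contact volume up to a constant, and $\Ric$ is the horizontal Ricci tensor of the Tanaka--Webster connection.

\begin{theorem}[Sasakian manifolds]\label{sasaki}
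Let $M$ be a closed Sasakian manifold or a standard Heisenberg group, of dimension $N=2n+1\geq5$. If $\Ric\succeq K$ with $K\in\R$, then $\Cv(\kappa)$ holds for
\begin{equation*}
0<\gamma\leq\frac{N^2-16}{N^2-8},\qquad \kappa=\Big(1-\frac4N\Big)K.
\end{equation*}
\end{theorem}

\begin{example}[CR spheres]
On the unit sphere $S^{2n+1}$, we have $K=2n+2$ and $\lambda_1=2n$. For $n\geq2$ the theorem gives $\kappa=2(n+1)(2n-3)/(2n+1)$. No constant can exceed $\lambda_1$, as one sees by taking $w=1$ in \eqref{BE} below. Here $\kappa/\lambda_1\to1$ as $n\to\infty$.
\end{example}

\begin{theorem}[Critical exponent of the Heisenberg groups]\label{heis}
For the standard Heisenberg group $\HH^n$, there is $\gamma_n^*\in[0,1)$ such that $\Cv(0)$ holds for $0<\gamma\leq\gamma_n^*$, while $\Cv(\kappa)$ fails for all $\kappa\in\R$ when $\gamma_n^*<\gamma<1$. Moreover,
\begin{equation*}
\gamma_1^*=0,\qquad \gamma_n^*\geq1-\frac{8}{(2n+1)^2-8}\quad(n\geq2),\qquad\lim_{n\to\infty}n^2(1-\gamma_n^*)=1.
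\end{equation*}
\end{theorem}

All these results have equivalent forms in terms of the heat flow. Let
\begin{equation*}
\Gamma_2(\Phi)=\frac12\Delta|\nabla\Phi|^2-(\nabla\Phi,\nabla\Delta\Phi),\qquad c_\gamma=\frac{2(1-\gamma)}{\gamma},
\end{equation*}
and define
\begin{equation*}
\Q_c(w,\Phi)=\int\Big\{w^2\Gamma_2(\Phi)+c|\nabla w|^2|\nabla\Phi|^2\Big\}dx.
\end{equation*}

\begin{theorem}[Equivalent formulations]\label{equiv}
For $\gamma\in(0,1)$ and $\kappa\in\R$, the following are equivalent.
\begin{itemize}
\item[(i)] For all $w\in C^\infty(M)$ and $\Phi\in C_c^\infty(M)$,
\begin{equation}\label{BE}
\Q_{c_\gamma}(w,\Phi)\geq\kappa\int w^2|\nabla\Phi|^2dx.
\end{equation}
\item[(ii)] For all $0\leq\rho\in L^1$, $\Phi\in C_c^\infty(M)$ and $t\geq0$,
\begin{equation}\label{GE}
\int\rho^\gamma|\nabla P_t\Phi|^2dx\leq e^{-2\kappa t}\int(P_t\rho)^\gamma|\nabla\Phi|^2dx.
\end{equation}
\item[(iii)] $\W(P_t\nu_0,P_t\nu_1)\leq e^{-\kappa t}\W(\nu_0,\nu_1)$ for all $\nu_0,\nu_1\in\mathcal P$ and $t\geq0$.
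\item[(iv)] The evolution variational inequality holds in the following form: if $t>0$ and $\D(\nu_0)$, $\W(\nu_0,\nu_1)$ are finite, then
\begin{equation}\label{EVI}
\W(\nu_0,P_t\nu_1)^2+2t\big(\D(P_t\nu_1)-\D(\nu_0)\big)\leq\W(\nu_0,\nu_1)^2\int_0^1e^{-2\kappa st}ds.
\end{equation}
\item[(v)] $\Cv(\kappa)$ holds.
\end{itemize}
In this case \eqref{convex} holds along every geodesic.
\end{theorem}

Since $c_\gamma$ decreases in $\gamma$, these conditions pass from $\gamma$ to every smaller positive exponent.

\begin{corollary}[Functional inequalities]\label{cor}
Suppose that $\Cv(\kappa)$ holds. Then, for $\Phi\in C_c^\infty(M)$,
\begin{equation*}
\|\nabla P_t\Phi\|_{L^q}\leq e^{-\kappa t}\|\nabla\Phi\|_{L^q},\qquad 2<q\leq\frac{2}{1-\gamma}.
\end{equation*}
If $M$ is closed and $\rho$ is a smooth positive probability density, then
\begin{equation*}
\D(\rho)\leq\W(\rho,1)\sqrt{\I(\rho)}-\frac\kappa2\W(\rho,1)^2.
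\end{equation*}
If in addition $\kappa>0$, then
\begin{equation*}
\frac\kappa2\W(\rho,1)^2\leq\D(\rho)\leq\frac{1}{2\kappa}\I(\rho),\qquad\D(P_t\rho)\leq e^{-2\kappa t}\D(\rho).
\end{equation*}
\end{corollary}

\section{Sub-Riemannian density manifold}\label{s3}
This section proves Theorem \ref{equiv}. No regularity of geodesics is assumed.

\subsection{Density manifold and its Hessian}
Let $\mathcal S$ be $C^\infty(M)$ if $M$ is closed, and the Schwartz class if $M$ is a group. We use the following standard facts \cite{FS,VSC}. The semigroup $P_t$ is differentiable on $\mathcal S$ for $t\geq0$. Its kernel $p_t(x,y)$ is smooth, symmetric and positive, and $p_t(x,\cdot)\in\mathcal S$. The integral $\int|\nabla_xp_t|^2/p_t\,dx$ is bounded uniformly in $y$, locally uniformly in $t>0$.

H\"older's inequality gives
\begin{equation}\label{holder}
\|j\|_{L^{2/(1+\gamma)}}^2\leq\int\frac{|j|^2}{\rho^\gamma}dx\qquad\text{if }\int\rho\,dx\leq1.
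\end{equation}
Hence the continuity equation can be tested with functions in $\mathcal S$, and sets of paths with bounded action are relatively compact. The action is convex and lower semicontinuous \cite[Theorem 2.1]{DNS}, and horizontality of $j$ is a closed linear constraint. Therefore, as in \cite[Theorems 5.4--5.6]{DNS}, $\W$ is a lower semicontinuous distance with values in $[0,\infty]$. When it is finite, a geodesic exists, and $\int|j_s|^2\rho_s^{-\gamma}dx=\W^2$ for almost every $s$. The functional $\D$ is lower semicontinuous and does not increase under $P_t$.

The formal geodesic equations are
\begin{equation}\label{geo}
\partial_s\rho_s+\nabla\cdot(\rho_s^\gamma\nabla\Phi_s)=0,\qquad\partial_s\Phi_s+\frac\gamma2\rho_s^{\gamma-1}|\nabla\Phi_s|^2=0.
\end{equation}
Along them, $\frac{d}{ds}\D(\rho_s)=-\int\rho_s\Delta\Phi_s\,dx$. Differentiating again gives
\begin{equation}\label{hess}
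\begin{split}
\frac{d^2}{ds^2}\D(\rho_s)&=\int\Big\{\frac\gamma2\rho^{\gamma-1}\Delta\rho\,|\nabla\Phi|^2-\rho^\gamma(\nabla\Phi,\nabla\Delta\Phi)\Big\}dx\\
&=\Q_{c_\gamma}(\rho^{\gamma/2},\Phi).
\end{split}
\end{equation}
The second equality holds for any smooth $\rho>0$ and $\Phi\in C_c^\infty$, because
\begin{equation*}
\gamma\rho^{\gamma-1}\Delta\rho=\Delta\rho^\gamma+2c_\gamma|\nabla\rho^{\gamma/2}|^2.
\end{equation*}
The first line of \eqref{hess} is the integral of Li's mean-field operator $\Gamma_{\gamma,2}$ against $\rho$ \cite[Section 5]{Li}.

Call a probability density {\em regular} if $\rho>0$ and $\rho,\rho^{1-\gamma}\in\mathcal S$. It suffices to check \eqref{BE} for $w=\rho^{\gamma/2}$ with $\rho$ regular. Indeed, \eqref{BE} is homogeneous in $w$ and involves $w$ only on the support of $\Phi$, and a general $w$ can be replaced by $\sqrt{w^2+\eta}$ with $\eta\downarrow0$.

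\begin{proposition}\label{calib}
$\Cv(\kappa)$ implies \eqref{BE}.
\end{proposition}
\begin{proof}
Fix a regular $\rho$ and $\Phi\in C_c^\infty$ with support $\Sigma$. Solve \eqref{geo} as a formal power series in $s$ with initial data $(\rho,\Phi)$. The coefficients of positive order are smooth and supported in $\Sigma$. Truncate the series for $\Phi_s$ and $j_s=\rho_s^\gamma\nabla\Phi_s$ after order six, and set $\rho_s=\rho-\int_0^s\nabla\cdot j_{s'}\,ds'$. For small $|s|$, this is a path of positive probability densities, and
\begin{equation}\label{approx}
j_s=\rho_s^\gamma\nabla\Phi_s+O(s^6),\qquad\partial_s\Phi_s=-\frac\gamma2\rho_s^{\gamma-1}|\nabla\Phi_s|^2+O(s^6),
\end{equation}
with errors supported in $\Sigma$.

Let $(\nu_s,k_s)$, $|s|\leq\epsilon$, be a geodesic from $\rho_{-\epsilon}$ to $\rho_\epsilon$ that satisfies \eqref{convex} after rescaling time. Let $u_s$ be the density of the absolutely continuous part of $\nu_s$. We show that $\nu_s$ is close to $\rho_s$. By concavity,
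\begin{equation*}
b:=\rho_s^\gamma+\gamma\rho_s^{\gamma-1}(u_s-\rho_s)-u_s^\gamma\geq0.
\end{equation*}
Since $0<\gamma<1$, on $\Sigma$ we have $b\geq C^{-1}\min\{|u_s-\rho_s|^2,|u_s-\rho_s|\}$. Hence
\begin{equation}\label{breg}
|u_s^\gamma-\rho_s^\gamma|^2\leq C(1+u_s)\,b\qquad\text{on }\Sigma.
\end{equation}

Write $\iint$ for the integral over $[-\epsilon,\epsilon]\times M$, and set
\begin{equation*}
\mathcal E=\iint\Big\{\frac{|k_s-u_s^\gamma\nabla\Phi_s|^2}{u_s^\gamma}+b|\nabla\Phi_s|^2\Big\}\geq 0.
\end{equation*}
Expanding the square gives
\begin{equation*}
\iint\frac{|k_s|^2}{u_s^\gamma}=\mathcal E+\iint\Big\{2(k_s,\nabla\Phi_s)-\big(\rho_s^\gamma+\gamma\rho_s^{\gamma-1}(u_s-\rho_s)\big)|\nabla\Phi_s|^2\Big\}.
\end{equation*}
The two paths have the same endpoints, and the singular part of $\nu_s$ is nonnegative. So \eqref{approx} yields
\begin{equation*}
\begin{split}
2\iint(k_s-j_s,\nabla\Phi_s)&=-2\int_{-\epsilon}^{\epsilon}\!\int\partial_s\Phi_s\,d(\nu_s-\rho_s)\,ds\\
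&\geq\iint\gamma\rho_s^{\gamma-1}(u_s-\rho_s)|\nabla\Phi_s|^2-O(\epsilon^6).
\end{split}
\end{equation*}
Combining these two relations with the minimality of $(\nu_s,k_s)$, we get
\begin{equation*}
\mathcal E+\iint\rho_s^\gamma|\nabla\Phi_s|^2-O(\epsilon^6)\leq\iint\frac{|k_s|^2}{u_s^\gamma}\leq\iint\rho_s^\gamma|\nabla\Phi_s|^2+O(\epsilon^6).
\end{equation*}
Therefore
\begin{equation*}
\mathcal E=O(\epsilon^6),\qquad\W(\rho_{-\epsilon},\rho_\epsilon)^2=4\epsilon^2\int\rho^\gamma|\nabla\Phi|^2dx+o(\epsilon^2).
\end{equation*}

Let $\psi=\rho^{1-\gamma}/(1-\gamma)\in\mathcal S$, and split
\begin{equation*}
k_s-j_s=(k_s-u_s^\gamma\nabla\Phi_s)+(u_s^\gamma-\rho_s^\gamma)\nabla\Phi_s+O(\epsilon^6).
\end{equation*}
The Cauchy--Schwarz inequality and \eqref{breg} give
\begin{equation*}
\int\psi\,d(\nu_0-\rho)=\int_{-\epsilon}^0\!\int(k_s-j_s,\nabla\psi)\,dx\,ds=O(\epsilon^3).
\end{equation*}
By convexity of $u\mapsto u^{2-\gamma}$, we obtain $\D(\nu_0)\geq\D(\rho)-O(\epsilon^3)$. Now \eqref{convex} at the midpoint gives
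\begin{equation*}
\D(\rho_\epsilon)+\D(\rho_{-\epsilon})-2\D(\rho)\geq\kappa\epsilon^2\int\rho^\gamma|\nabla\Phi|^2dx-o(\epsilon^2).
\end{equation*}
Divide by $\epsilon^2$ and use \eqref{hess} at $s=0$.
\end{proof}

\subsection{Gradient flow and contraction}
For the converse, we adapt the Eulerian method of \cite{OW,DS}, in the dual form used in \cite{AGS}.

\begin{proof}[Proof of Theorem \ref{equiv}]
(i)$\Rightarrow$(ii). By approximation in $L^1$, assume $\rho\in C_c^\infty$. Fix $\eta>0$ and let $\rho_s=P_s\rho+\eta$, $\Phi_s=P_{t-s}\Phi$. By density, \eqref{BE} extends to $w=\rho_s^{\gamma/2}$ and $\Phi_s\in\mathcal S$. The second equality in \eqref{hess} gives
\begin{equation}\label{deriv}
\frac{d}{ds}\int\rho_s^\gamma|\nabla\Phi_s|^2dx=2\Q_{c_\gamma}(\rho_s^{\gamma/2},\Phi_s)\geq2\kappa\int\rho_s^\gamma|\nabla\Phi_s|^2dx.
\end{equation}
Integrate over $[0,t]$ and let $\eta\to0$.

(ii)$\Rightarrow$(iii) and (iv). Let $(\nu_s,j_s)$ be a geodesic of finite length $W$. Fix $\delta>0$ and $t\geq0$, and put $\tau=\delta+st$, $u_s=P_\tau\nu_s$. Then $u$ is bounded and locally Lipschitz in $(s,x)$, and
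\begin{equation*}
\partial_su_s=\sigma_s+t\Delta u_s,\qquad\sigma_s(x)=\int(j_s(y),\nabla_yp_\tau(x,y))\,dy.
\end{equation*}
For $\Psi\in C_c^\infty$, the Cauchy--Schwarz inequality and \eqref{GE} give
\begin{equation*}
\int\sigma_s\Psi\,dx=\int(j_s,\nabla P_\tau\Psi)\,dx\leq We^{-\kappa\tau}\Big(\int u_s^\gamma|\nabla\Psi|^2dx\Big)^{1/2}.
\end{equation*}
By the Riesz theorem in $L^2(u^\gamma dx\,ds)$, we have $\sigma=-\nabla\cdot k$ for a horizontal field $k$ with
\begin{equation*}
\iint\frac{|k|^2}{u^\gamma}\leq W^2\int_0^1e^{-2\kappa(\delta+st)}ds.
\end{equation*}
Taking $t=0$ proves (iii).

For $t>0$, the path $u_s$ has flux $\tilde k=k-t\nabla u$. The bound on the heat kernel and the boundedness of $u$ give $\iint|\nabla u|^2u^{-\gamma}<\infty$. We claim that
\begin{equation*}
\D(u_1)-\D(u_0)=\iint(\tilde k,\nabla u)u^{-\gamma}.
\end{equation*}
To see this, test the continuity equation with $\chi\,((u+\eta)^{1-\gamma}-\eta^{1-\gamma})/(1-\gamma)$, where $\chi$ is a spatial cutoff. The term containing $\nabla\chi$ is at most
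\begin{equation*}
C\sup|\nabla\chi|\Big(\iint|\tilde k|^2u^{-\gamma}\Big)^{1/2}\Big(\iint u^{2-\gamma}\Big)^{1/2}.
\end{equation*}
Letting $\eta\to0$ and $\chi\to1$ with $\sup|\nabla\chi|\to0$ proves the claim. Since $|k|^2\geq|\tilde k|^2+2t(\tilde k,\nabla u)$, it follows that
\begin{equation*}
\W(u_0,u_1)^2+2t\big(\D(u_1)-\D(u_0)\big)\leq W^2\int_0^1e^{-2\kappa(\delta+st)}ds.
\end{equation*}
Use $\D(u_0)\leq\D(\nu_0)$ and let $\delta\to0$. Lower semicontinuity gives \eqref{EVI}.

(iv)$\Rightarrow$(v). Let $\nu_s$ be any geodesic of length $W$ whose endpoints have finite divergence. Apply \eqref{EVI} to the pairs $(\nu_0,\nu_s)$ and $(\nu_1,\nu_s)$, and add with weights $1-s$ and $s$. The triangle inequality gives $(1-s)\W(\nu_0,\nu)^2+s\W(\nu_1,\nu)^2\geq s(1-s)W^2$ for every $\nu$. Hence
\begin{equation*}
2t\big(\D(P_t\nu_s)-(1-s)\D(\nu_0)-s\D(\nu_1)\big)\leq\big(-\kappa t+O(t^2)\big)s(1-s)W^2.
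\end{equation*}
Divide by $2t$ and let $t\to0$.

(v)$\Rightarrow$(i) is Proposition \ref{calib}.

(iii)$\Rightarrow$(i). Let $\rho$ be regular, let $\Phi,\Psi\in C_c^\infty$, and set $\rho_h=\rho-h\nabla\cdot(\rho^\gamma\nabla\Psi)$ for small $h>0$. The linear path shows that
\begin{equation*}
\W(\rho,\rho_h)^2\leq(h^2+o(h^2))\int\rho^\gamma|\nabla\Psi|^2dx.
\end{equation*}
Let $\nu_s$ be a geodesic from $\bar\rho=P_t\rho$ to $P_t\rho_h$, with absolutely continuous part $u_s$. Testing its continuity equation with $\Phi$ gives
\begin{equation*}
h\int\rho^\gamma(\nabla\Psi,\nabla P_t\Phi)\,dx\leq e^{-\kappa t}\W(\rho,\rho_h)\Big(\iint u_s^\gamma|\nabla\Phi|^2\Big)^{1/2}.
\end{equation*}
By concavity and \eqref{holder},
\begin{equation*}
\int(u_s^\gamma-\bar\rho^\gamma)|\nabla\Phi|^2dx\leq\gamma\int\bar\rho^{\gamma-1}|\nabla\Phi|^2d(\nu_s-\bar\rho)=O(h).
\end{equation*}
Let $h\to0$, and then let $\Psi\to P_t\Phi$ in $\mathcal S$. This proves \eqref{GE} for regular $\rho$. Differentiating at $t=0$, as in \eqref{deriv}, gives \eqref{BE}.
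\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Use \eqref{GE} with the exponent $1-2/q\leq\gamma$, and take the supremum over probability densities $\rho$. This gives the $L^q$ bound.

For the second inequality, apply \eqref{EVI} to $(1,\rho)$, use $\W(\rho,P_t\rho)\leq t\sqrt{\I(\rho)}+o(t)$, and let $t\to0$. Young's inequality then gives $\D\leq\I/(2\kappa)$ when $\kappa>0$. The decay follows from $\frac{d}{dt}\D(P_t\rho)=-\I(P_t\rho)$. Finally, \eqref{EVI} for $(\rho,1)$ gives $\kappa\W^2\leq2\D$ as $t\to0$.
\end{proof}

\section{Proof}\label{s4}
\subsection{Sketch of proof}
By Theorem \ref{equiv}, we must decide whether $\Q_c(w,\Phi)$ is bounded below by a multiple of $\|w\nabla\Phi\|^2$ for large $c$. We work with the field $Y=w\nabla\Phi$. The Hessian contains $\|\nabla\cdot Y\|^2$, and the mean-field term controls the part of the curl of $Y$ that does not involve vertical derivatives. Under condition (a) or (b), these two quantities control all horizontal derivatives of $Y$, and the remaining term can be absorbed.

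If there is a Levi form of rank two, a blow-up reduces the problem to the Grushin plane. There we exhibit a harmonic function on a slit domain whose horizontal gradient vanishes along the slit and has critical homogeneity. The weight $w$ can then be cut off at negligible cost at the slit, at the origin and at infinity, however large $c$ is.

\subsection{Hessian operator estimation}
Fix a metric connection $D$ on $H$. On a group, take the one for which left-invariant fields are parallel. We write $DY$ for the derivative of $Y$ in horizontal directions.

\begin{lemma}\label{lower}
Let $Y=w\nabla\Phi$ and $g=|\nabla w||\nabla\Phi|$, with $\Phi\in C_c^\infty$. Then
\begin{equation*}
\Q_c(w,\Phi)\geq\|\nabla\cdot Y\|^2-2\|DY\|\|g\|+(c+1)\|g\|^2.
\end{equation*}
\end{lemma}
\begin{proof}
Let $F=\nabla\Phi$. Integration by parts gives
\begin{equation*}
\begin{split}
\frac12\int w^2\Delta|F|^2dx&=-2\int(wD_{\nabla w}F,F)\,dx=\int\big\{2g^2-2(D_{\nabla w}Y,F)\big\}dx,\\
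-\int w^2(F,\nabla\Delta\Phi)\,dx&=\int\Delta\Phi\,\nabla\cdot(w^2F)\,dx=\int\big\{(\nabla\cdot Y)^2-(\nabla w,F)^2\big\}dx.
\end{split}
\end{equation*}
Add the two lines and apply the Cauchy--Schwarz inequality.
\end{proof}

Suppose that $H$ is equiregular, so that $R$ is a vector bundle. For a horizontal field $Y$, choose a one-form $\alpha$ with $\alpha|_H=(Y,\cdot)$, and define
\begin{equation*}
d_RY=d\alpha|_R.
\end{equation*}
This does not depend on $\alpha$, because $d\alpha|_{\Lambda^2H}$ is a Levi form whenever $\alpha|_H=0$. The operator $d_R$ is the first order part of Rumin's differential on one-forms \cite{Ru1,Ru2}. Choosing $\alpha=w\,d\Phi$ gives
\begin{equation}\label{curl}
|d_R(w\nabla\Phi)|\leq|\nabla w||\nabla\Phi|.
\end{equation}

We use the Rockland theorem for filtered manifolds \cite[Theorem A, Proposition 3.21 and Corollary 3.24]{DH}, in the following form. Let $H$ be equiregular, and let $\mathcal A$ be an operator between vector bundles, locally equal to $\sum_ia_iX_i+a_0$ for a horizontal frame $X_i$. Suppose that, for every $p$ and every nontrivial irreducible unitary representation $\pi$ of the tangent Carnot group at $p$, the operator $\sum_ia_i(p)\otimes\pi(X_i)$ is injective on smooth vectors. Then $\mathcal A$ has a left parametrix of Heisenberg order $-1$. Consequently
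\begin{equation*}
\|DY\|\leq C(\|\mathcal AY\|+\|Y\|)
\end{equation*}
for smooth sections $Y$ supported in a fixed compact set.

In the next lemma, the quadratically presented case is contained in Rumin's theory \cite{Ru2}. The argument in case (b) is modeled on the use of the Nullstellensatz for coercive estimates \cite{Sm} and for Koszul modules \cite{PS}.

\begin{lemma}\label{gaffney}
Under the assumptions of Theorem \ref{levi}(i), there are $C_1>0$ and $C_2\geq0$ such that
\begin{equation*}
\|DY\|^2\leq C_1\big(\|d_RY\|^2+\|\nabla\cdot Y\|^2\big)+C_2\|Y\|^2
\end{equation*}
for all smooth compactly supported horizontal fields $Y$. On a Carnot group, one can take $C_2=0$.
\end{lemma}
\begin{proof}
It suffices to check the Rockland condition for $\mathcal A=(d_R,\nabla\cdot)$. On a group, dilations then remove the lower order term and the restriction on the support.

Fix $p$, the tangent Lie algebra $\mathfrak g$, and a nontrivial irreducible unitary representation with space of smooth vectors $E$. Let $X_1,\dots,X_m$ be an orthonormal basis of $H_p$, with dual basis $e_i^*$. On $E$-valued forms on $H_p$, put $\partial=\sum_ie_i^*\wedge X_i$. An element of the kernel of the symbol is an $E$-valued one-form $Y$ with
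\begin{equation*}
\partial Y|_{R_p}=0,\qquad\sum_iX_iY_i=0.
\end{equation*}
We show that the first equation forces $Y=\partial f$ for some $f\in E$. The second then gives $\sum_i\|Y_i\|^2=-\langle f,\sum_iX_iY_i\rangle=0$, as required.

{\em Case (a).} The map $X\mapsto(Y(X),X)$ from $H_p$ to the semidirect product $E\rtimes\mathfrak g$ satisfies the relations $R_p$. So it extends to a homomorphism on $\mathfrak h_p$. Its first component satisfies
\begin{equation*}
Y([U,V])=U\,Y(V)-V\,Y(U),\qquad U,V\in\mathfrak h_p,
\end{equation*}
where $\mathfrak h_p$ acts on $E$ through $\mathfrak g$. The algebra $\mathfrak h_p$ is graded, with finitely many layers. Let $l$ be the last layer that acts nontrivially.

For $U$ in a layer above $l$ and $X\in H_p$, we have $X\,Y(U)=Y([X,U])$. By descending induction on the layer, $Y(U)$ is an invariant vector, hence zero. By Schur's lemma, some $Z$ in layer $l$ acts by a scalar $z\neq0$. Then $0=Y([X,Z])=X\,Y(Z)-zY(X)$, so $Y=\partial(Y(Z)/z)$.

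{\em Case (b).} Write $[X_i,X_j]=\sum_a\omega^a_{ij}Z_a$, where the $Z_a$ form a basis of the second layer and the $\omega^a$ form a basis of $\mathcal L_p$. Each $Z_a$ acts by a scalar $z_a$, and $\partial^2=\sum_az_a\omega^a\wedge$. The equation for $Y$ reads
\begin{equation*}
\partial Y=\sum_a\omega^aT_a,\qquad T_a\in E.
\end{equation*}
If all $z_a$ vanish, the representation is a character and $\partial=\xi\wedge$ for a complex covector $\xi\neq0$. Then $\xi\wedge Y$ is a complex Levi form of rank at most two. It must vanish, so $Y$ is a multiple of $\xi$.

Otherwise, put $\sigma_a=\partial T_a-z_aY$. Then
\begin{equation*}
\sum_a\omega^a\wedge\sigma_a=0,\qquad\partial\sigma_a=\sum_b\omega^b(z_bT_a-z_aT_b).
\end{equation*}
Let $V_k\subset E$ be the span of the vectors obtained by applying at most $k$ of the $X_i$ to components of the $\sigma_a$, and let $V_{-1}=0$. Commutators act by scalars, so $\bigoplus_kV_k/V_{k-1}$ is a module over $\mathbb C[\xi_1,\dots,\xi_m]$. It is generated by the components of the classes $s_a$ of $\sigma_a$, which satisfy
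\begin{equation}\label{rel}
\sum_a\omega^a\wedge s_a=0,\qquad(\xi\wedge s_a)|_{R_p}=0.
\end{equation}

For fixed $\xi\in\mathbb C^m\setminus\{0\}$, the system \eqref{rel} has only the zero solution $s_a\in\mathbb C^m$. Indeed, the second equation and (b) give $s_a=t_a\xi$. The first then gives $\xi\wedge\sum_at_a\omega^a=0$. So $\sum_at_a\omega^a$ has rank at most two, and all $t_a$ vanish.

Thus the maximal minors of \eqref{rel} have no common zero outside the origin. They annihilate the module, so by the Nullstellensatz the module is finite dimensional. Hence $V=\bigcup_kV_k$ is a finite dimensional $\mathfrak g$-invariant space. Some commutator acts on it by a nonzero scalar, and taking the trace gives $V=0$. Therefore $Y=\partial(T_a/z_a)$ for any $a$ with $z_a\neq0$.
\end{proof}

We now construct the obstruction. The function $(r-y)^{1/4}$ below is the standard half-line solution of the extension problem of order $1/4$ \cite{CS}.

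\begin{lemma}[Grushin plane]\label{grushin}
Consider $\R^2$ with Lebesgue measure, $\nabla=(\partial_x,2x\partial_y)$ and $\Delta=\partial_x^2+4x^2\partial_y^2$. For every $c>0$, there are $w,\Phi\in C_c^\infty(\R^2)$ with $\Q_c(w,\Phi)<0$.
\end{lemma}
\begin{proof}
Let $a=x^2$ and $r=\sqrt{a^2+y^2}$. For $x\neq0$,
\begin{equation*}
\Delta=4a\Big(\partial_a^2+\frac{1}{2a}\partial_a+\partial_y^2\Big),\qquad|\nabla f|^2=4a(f_a^2+f_y^2).
\end{equation*}
In particular $\Delta r^{-1/2}=0$ away from the origin. For $v=r-y$, we compute $\Delta v=6a/r$ and $|\nabla v|^2=8av/r$. Hence
\begin{equation*}
\Delta v^{1/4}=\frac14v^{-3/4}\,\frac{6a}{r}-\frac{3}{16}v^{-7/4}\,\frac{8av}{r}=0.
\end{equation*}
It follows that
\begin{equation*}
\Phi=x(r+y)^{-1/4}=\operatorname{sgn}(x)\,v^{1/4}
\end{equation*}
is smooth and harmonic on the slit plane $\Omega=\R^2\setminus\{x=0,\ y\leq0\}$. Its gradient satisfies
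\begin{equation*}
h:=|\nabla\Phi|^2=\frac{\sqrt{r+y}}{2r}=r^{-1/2}q,\qquad q=\frac12\sqrt{1+\frac yr}.
\end{equation*}
The function $q$ is positive on $\Omega$. Near the slit and away from the origin, it is $x^2$ times a smooth positive function. So $|\nabla q|^2/q$ is locally bounded on $\R^2\setminus\{0\}$. Also $(\nabla q,\nabla r)=0$, since $q$ depends only on the polar angle of $(a,y)$.

Take $w=\phi(q)\chi(r)$, where $\phi$ is smooth and vanishes near $0$, and $\chi\in C_c^\infty(0,\infty)$. Then $w\in C_c^\infty(\Omega)$, and we may cut off $\Phi$ outside a neighborhood of the support of $w$. On this support $\Gamma_2(\Phi)=\frac12\Delta h$, so
\begin{equation*}
\begin{split}
\Q_c(w,\Phi)&=\int\big\{ch|\nabla w|^2-w(\nabla w,\nabla h)\big\}\\
&=\int r^{-1/2}\Big\{\chi^2|\nabla q|^2\big(cq\phi'^2-\phi\phi'\big)+cq\phi^2|\nabla\chi|^2\Big\}-\frac12\int\big(\nabla(qw^2),\nabla r^{-1/2}\big).
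\end{split}
\end{equation*}
The last integral vanishes because $r^{-1/2}$ is harmonic.

Put $\beta=1/(2c)$ and $\phi(q)=q^\beta\zeta(q/\delta)$, where $\zeta$ is smooth, vanishes on $[0,1]$ and equals $1$ on $[2,\infty)$. Then $|\phi|+|q\phi'|\leq Cq^\beta$. As $\delta\to0$, dominated convergence gives
\begin{equation}\label{limit}
\Q_c(w,\Phi)\longrightarrow-\frac\beta2\int\chi^2r^{-1/2}q^{2\beta-1}|\nabla q|^2+c\int r^{-1/2}q^{2\beta+1}|\nabla\chi|^2.
\end{equation}

Now take $\chi(r)=\chi_0(L^{-1}\log r)$ with $0\neq\chi_0\in C_c^\infty(\R)$. Under the dilations $(x,y)\mapsto(\lambda x,\lambda^2y)$, the measure has degree $3$. Both $r^{-1/2}q^{2\beta-1}|\nabla q|^2$ and $r^{-1/2}q^{2\beta+1}|\nabla\log r|^2$ have degree $-3$. So the right side of \eqref{limit} equals $-A_1L+A_2/L$, with finite positive constants $A_1,A_2$ independent of $L$. Choose $L$ large and then $\delta$ small.
\end{proof}

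\subsection{Proof of Theorems \ref{contact} and \ref{levi}}
\begin{proof}[Proof of Theorem \ref{levi}]
(i) Combine Lemma \ref{lower}, Lemma \ref{gaffney} and \eqref{curl}. With $Y=w\nabla\Phi$,
\begin{equation}\label{coercive}
\begin{split}
\Q_c(w,\Phi)&\geq\frac{1}{C_1}\|DY\|^2-\frac{C_2}{C_1}\|Y\|^2-2\|DY\|\|g\|+c\|g\|^2\\
&\geq\frac{1}{2C_1}\|DY\|^2+(c-2C_1)\|g\|^2-\frac{C_2}{C_1}\|Y\|^2.
\end{split}
\end{equation}
So \eqref{BE} holds with $\kappa=-C_2/C_1$ whenever $c_\gamma\geq2C_1$, that is, for $\gamma\leq1/(1+C_1)$. Theorem \ref{equiv} gives the claim.

(ii) Choose a local orthonormal frame $X_1,\dots,X_m$ and a covector $\lambda$ whose Levi form at $p$ is $2e_1^*\wedge e_2^*$. Choose coordinates $(x_1,\dots,x_m,y,z)$ centered at $p$, with $X_i(p)=\partial_{x_i}$ and $dy_p=\lambda$. Here $z$ collects the remaining coordinates, if any.

The skew part of the matrix $X_iX_jy(p)$ is fixed by the Levi form. Its symmetric part can be prescribed by adding to $y$ a quadratic form in $x$. So we may assume that
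\begin{equation*}
X_jy=2\delta_{j2}\,x_1+O(|x|^2+|y|+|z|),\qquad X_jz=O(|x|+|y|+|z|).
\end{equation*}
Rescale the coordinates by
\begin{equation*}
x_1=\epsilon^3\hat x_1,\qquad x_i=\epsilon^2\hat x_i\ \ (i\geq2),\qquad y=\epsilon^6\hat y,\qquad z=\epsilon^4\hat z.
\end{equation*}
Applied to $\hat x_1$, $\hat x_i$, $\hat y$ and $\hat z$, the field $\epsilon^3X_j$ gives, respectively,
\begin{equation*}
\delta_{j1}+O(\epsilon^2),\qquad O(\epsilon),\qquad2\delta_{j2}\hat x_1+O(\epsilon),\qquad O(\epsilon).
\end{equation*}
These coefficients are smooth in $\epsilon$ and in the new coordinates. Hence, in $C^\infty_{\mathrm{loc}}$,
\begin{equation*}
\epsilon^3X_1\to\partial_{\hat x_1},\qquad\epsilon^3X_2\to2\hat x_1\partial_{\hat y},\qquad\epsilon^3X_j\to0\quad(j\geq3).
\end{equation*}
After normalization, the density of $dx$ converges smoothly to $1$.

Suppose that \eqref{BE} holds, and apply it to fixed test functions of the new coordinates. The left side scales like $\epsilon^{-12}$ and the right side like $\epsilon^{-6}$. So $\Q_{c_\gamma}\geq0$ for the limit fields. These are the Grushin fields in $(\hat x_1,\hat y)$, and the other coordinates are parameters. Multiplying the functions of Lemma \ref{grushin} by cutoffs in these parameters gives a contradiction.
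\end{proof}

\begin{proof}[Proof of Theorem \ref{contact}]
A contact distribution has step two, and $\mathcal L_p$ is spanned by a single form of rank $\dim M-1$. So Theorem \ref{levi} gives everything except the statement about $\lambda_1$.

Let $\dim M\geq5$, $b_1(M)=0$ and $\kappa<\lambda_1$. Suppose that \eqref{BE} fails for arbitrarily small $\gamma$. Then there are $c_k\to\infty$ and $Y_k=w_k\nabla\Phi_k$ with $\Q_{c_k}(w_k,\Phi_k)<\kappa\|Y_k\|^2$. By Lemma \ref{lower}, $Y_k\neq0$, and we normalize $\|Y_k\|=1$.

By \eqref{coercive}, $\|DY_k\|$ is bounded and $g_k=|\nabla w_k||\nabla\Phi_k|$ tends to $0$ in $L^2$. Lemma \ref{lower} then gives $\limsup\|\nabla\cdot Y_k\|^2\leq\kappa$. The horizontal Sobolev space embeds compactly in $L^2$. So a subsequence converges in $L^2$ to a field $Y$ with $\|Y\|=1$ and $\|\nabla\cdot Y\|^2\leq\kappa$.

Let $\alpha_k=w_k\,d\Phi_k$. The restriction of $d\alpha_k$ to $\Lambda^2H$ has norm at most $g_k$. For horizontal $X,X'$,
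\begin{equation*}
\alpha_k([X,X'])=X\alpha_k(X')-X'\alpha_k(X)-d\alpha_k(X,X').
\end{equation*}
Hence $\alpha_k$ is bounded in $L^2$. A weak limit $\alpha$ satisfies $\alpha|_H=(Y,\cdot)$, and $d\alpha|_{\Lambda^2H}=0$ in distributions.

Locally we can therefore write $d\alpha=\vartheta\wedge\sigma$, where $\vartheta$ is a contact form. Applying $d$ gives $d\vartheta\wedge\sigma=0$ on $H$. Since $d\vartheta|_H$ has rank at least four, $\sigma|_H=0$, and so $d\alpha=0$. As $b_1(M)=0$, we have $\alpha=df$ and $Y=\nabla f$ for some $f\in W^{1,2}(M)$. Now
\begin{equation*}
\lambda_1=\lambda_1\|\nabla f\|^2\leq\|\Delta f\|^2\leq\kappa,
\end{equation*}
which is a contradiction.
\end{proof}

\section{Generalized Bakry--\'Emery calculus}\label{s5}
On a Sasakian manifold, a pointwise identity replaces the Rockland theorem. Let $N=2n+1$ be the dimension, $J$ the complex structure on $H$, and $D$ the Tanaka--Webster connection. Let $Z$ be the constant multiple of the Reeb field for which the torsion on $H$ is $-(X,JX')Z$.

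We use the following standard properties \cite{DT}. The metric, $J$ and $Z$ are parallel. The torsion vanishes when one argument is $Z$, and $\nabla\cdot$ is the trace of $D$. The horizontal curvature $\mathcal R$ is that of the transverse K\"ahler metric. In an orthonormal frame of $H$, with repeated indices summed,
\begin{equation}\label{commute}
D_iD_j-D_jD_i=\mathcal R_{ij}+J_{ij}D_Z,\qquad\frac12J_{ij}\mathcal R_{ij}=J\,\Ric.
\end{equation}

For a function $\Phi$, put
\begin{equation*}
F=\nabla\Phi,\qquad G=JF,\qquad T=Z\Phi,\qquad S_{ij}=D_iF_j.
\end{equation*}
Then $D_ZF=\nabla T$, and there is an orthogonal decomposition
\begin{equation*}
S=A+B+\frac T2J,
\end{equation*}
where $A$ and $B$ are symmetric, $AJ=-JA$ and $BJ=JB$.

The ingredients of the next identity go back to Greenleaf's eigenvalue estimate \cite{Gr}. We combine them so that the divergence term contains no vertical derivative.

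\begin{proposition}[Sasakian Yano's formula]\label{yano}
With $\theta=4/N$,
\begin{equation*}
\Gamma_2(\Phi)=\theta\,\nabla\cdot\big((A-B)F\big)+(1-\theta)\big(|A|^2+\Ric(F,F)\big)+(1+\theta)|B|^2+\frac n2T^2.
\end{equation*}
\end{proposition}
\begin{proof}
By \eqref{commute}, we have $D_iD_iF_j=D_j\Delta\Phi+(\Ric\,F)_j+2J_{ij}D_iT$. Hence
\begin{equation}\label{bochner}
\Gamma_2(\Phi)=|S|^2+\Ric(F,F)+2(G,\nabla T).
\end{equation}
Since $(SG)_j=(D_jF,G)$, a second use of \eqref{commute} gives
\begin{equation}\label{div1}
\begin{split}
\nabla\cdot(JSG)&=(J_{ij}D_iD_jF,G)+(JSJ,S)\\
&=n(G,\nabla T)+\Ric(F,F)+|A|^2-|B|^2-\frac n2T^2.
\end{split}
\end{equation}
Also $\nabla\cdot G=nT$, so $\nabla\cdot(TG)=(G,\nabla T)+nT^2$. Because $(A-B)F=JSG+\frac12TG$, we obtain
\begin{equation*}
\nabla\cdot\big((A-B)F\big)=\frac N2(G,\nabla T)+\Ric(F,F)+|A|^2-|B|^2.
\end{equation*}
Use this to eliminate $(G,\nabla T)$ from \eqref{bochner}.
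\end{proof}

\begin{proof}[Proof of Theorem \ref{sasaki}]
Here $\theta<1$. The eigenvalues of $A$ come in opposite pairs and those of $B$ in equal pairs. So their operator norms are at most $|A|/\sqrt2$ and $|B|/\sqrt2$. With $g=|\nabla w||F|$, Young's inequality gives
\begin{equation*}
\begin{split}
2\theta\big|w\big(\nabla w,(A-B)F\big)\big|&\leq\sqrt2\,\theta\,|w|\,g\,(|A|+|B|)\\
&\leq(1-\theta)w^2|A|^2+(1+\theta)w^2|B|^2+\frac{\theta^2}{1-\theta^2}g^2.
\end{split}
\end{equation*}
Multiply Proposition \ref{yano} by $w^2$ and integrate by parts. We obtain \eqref{BE} with $\kappa=(1-\theta)K$, provided that
\begin{equation*}
c_\gamma\geq\frac{\theta^2}{1-\theta^2}=\frac{16}{N^2-16}.
\end{equation*}
This is the stated range of $\gamma$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{heis}]
We realize $\HH^n$ as $\R^{2n}\times\R$, with $X_i=\partial_{x_i}-\frac12(Jx)_i\partial_z$, $Z=\partial_z$ and $Je_1=e_2$. Then $\Ric=0$. By dilation, \eqref{BE} with any $\kappa$ implies \eqref{BE} with $\kappa=0$.

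Let $c_n^*\in[0,\infty]$ be the infimum of the constants $c\geq0$ with $\Q_c\geq0$, and let $\gamma_n^*=2/(2+c_n^*)$. By Theorem \ref{equiv}, $\gamma_n^*$ has the threshold property. Theorem \ref{levi}(ii) gives $\gamma_1^*=0$, and Theorem \ref{sasaki} gives the bound for $n\geq2$. It remains to prove that $c_n^*>0$ and $n^2c_n^*\to2$.

{\em Lower bound.} Let $\Phi=x_1-x_2z/n$. Since $\nabla z=-\frac12Jx$ and $X_iX_jz=\frac12J_{ij}$,
\begin{equation*}
F=e_1-\frac{ze_2+x_2\nabla z}{n},\qquad S=-\frac1n\Big(e_2\otimes\nabla z+\nabla z\otimes e_2+\frac{x_2}{2}J\Big),
\end{equation*}
and $\nabla T=-e_2/n$. So \eqref{bochner} gives
\begin{equation*}
\Gamma_2(\Phi)=-\frac2n+\frac{|x|^2+x_1^2+(n+2)x_2^2}{2n^2}.
\end{equation*}
This is negative near the origin, so $c_n^*>0$.

Let $w^2$ be the centered Gaussian density with independent coordinates, where $x_2$ has variance $n^{-1/2}$, $z$ has variance $n^{1/2}$, and the others have variance one. By truncation, the inequality $\Q_c\geq0$ extends to this pair $(w,\Phi)$. We have $\int w^2\Gamma_2(\Phi)=-(1+o(1))/n$, and
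\begin{equation*}
\frac{\nabla w}{w}=-\frac x2-\frac{\sqrt n-1}{2}x_2e_2+\frac{z}{4\sqrt n}Jx.
\end{equation*}
In $L^4(w^2)$, the first term is $O(n^{1/2})$, the last two are $O(n^{1/4})$, and $F-e_1=O(n^{-3/4})$. Since $\int|x|^2w^2=2n+O(1)$, we get $\int|\nabla w|^2|F|^2=(1+o(1))n/2$. Therefore $c_n^*\geq(2+o(1))/n^2$.

{\em Upper bound.} Let $\Phi\in C_c^\infty$. Where $F\neq0$, let $\Pi$ be the orthogonal projection onto the span of $F$ and $G$, and put
\begin{equation*}
V=J(I-\Pi)SG.
\end{equation*}
Set $V=0$ where $F=0$. The field $V$ is linear in $S$, with coefficients that are homogeneous of degree one in $F$ and smooth for $F\neq0$. So $V$ is Lipschitz. Almost everywhere on $\{F=0\}$, both $S$ and $\nabla\cdot V$ vanish.

Where $F\neq0$, the skew matrix $\Theta=J\Pi$ has entries $(G_iF_j-F_iG_j)/|F|^2$, and
\begin{equation*}
\nabla\cdot(\Theta SG)=\Theta_{ij}(X_iX_jF,G)+\Theta_{ij}(X_jF,JX_iF)+(X_i\Theta_{ij})(SG)_j.
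\end{equation*}
The first term equals $\frac12\Theta_{ij}J_{ij}(G,\nabla T)=(G,\nabla T)$. The second is at most $|S|^2$ in absolute value. The third is $O(\sqrt n)|S|^2$ with an absolute constant, because $|\nabla\cdot F|$ and $|\nabla\cdot G|$ are at most $\sqrt{2n}\,|S|$. Subtracting from \eqref{div1} gives
\begin{equation*}
\nabla\cdot V=(n-1)(G,\nabla T)+O(\sqrt n)|S|^2.
\end{equation*}
By \eqref{bochner}, almost everywhere,
\begin{equation*}
\Gamma_2(\Phi)\geq\frac{2}{n-1}\nabla\cdot V+\big(1-Cn^{-1/2}\big)|S|^2.
\end{equation*}

The skew part of $S$ does not contribute to $V$, since $JG=-F$ lies in the range of $\Pi$. In an orthonormal basis containing $G/|G|$, the vector $(I-\Pi)(A+B)G$ is controlled by the off-diagonal entries of one column of the symmetric matrix $A+B$. Hence $|V|^2\leq\frac12|S|^2|F|^2$. For large $n$, integration by parts gives
\begin{equation*}
\begin{split}
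\int w^2\Gamma_2(\Phi)&\geq\int\Big\{\big(1-Cn^{-1/2}\big)w^2|S|^2-\frac{2\sqrt2}{n-1}|w||S||\nabla w||F|\Big\}\\
&\geq-\frac{2}{(n-1)^2(1-Cn^{-1/2})}\int|\nabla w|^2|F|^2.
\end{split}
\end{equation*}
Thus $c_n^*\leq(2+o(1))/n^2$.
\end{proof}

\section{Discussion}
The mean-field term in the Hessian of the $\gamma$--divergence turns the Bakry--\'Emery condition into a coercivity property of the field $\rho^{\gamma/2}\nabla\Phi$. This property holds on many sub-Riemannian spaces where no pointwise bound on $\Gamma_2$ is available. For step two structures of corank one, Theorem \ref{levi} decides exactly when it holds for some $\gamma\in(0,1)$.

Two questions are not settled here. First, in higher corank or step there is a gap between the two parts of Theorem \ref{levi}. The seven dimensional quaternionic Heisenberg group lies in this gap, since it has complex Levi forms of rank two but no real ones. Second, we have not determined $\gamma_n^*$ for any fixed $n\geq2$. For example, Theorem \ref{heis} gives only $9/17\leq\gamma_2^*<1$.

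\section*{Notations}
\begin{center}
\begin{tabular}{|l|c|}
\hline
Horizontal bundle and its rank & $H$, $m$\\
Horizontal gradient, sub-Laplacian, heat semigroup & $\nabla$, $\Delta$, $P_t$\\
Levi forms and their annihilator & $\mathcal L_p$, $R_p$\\
Horizontal curl and covariant derivative & $d_R$, $D$\\
\hline
$\gamma$--Divergence and $\gamma$--Fisher information & $\D$, $\I$\\
$\gamma$--Wasserstein distance & $\W$\\
Hessian form and mean-field coefficient & $\Q_c$, $c_\gamma$\\
\hline
Convexity constant and spectral gap & $\kappa$, $\lambda_1$\\
Critical exponent of $\HH^n$ & $\gamma_n^*$\\
\hline
\end{tabular}
\end{center}

\begin{thebibliography}{99}
\bibitem{AGS} L. Ambrosio, N. Gigli and G. Savar\'e, Bakry--\'Emery curvature-dimension condition and Riemannian Ricci curvature bounds, {\em Ann. Probab.} 43 (2015).
\bibitem{AS} L. Ambrosio and G. Stefani, Heat and entropy flows in Carnot groups, {\em Rev. Mat. Iberoam.} 36 (2020).
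\bibitem{BKS} Z. Balogh, A. Krist\'aly and K. Sipos, Geometric inequalities on Heisenberg groups, {\em Calc. Var. Partial Differential Equations} 57 (2018).
\bibitem{BMR} D. Barilari, A. Mondino and L. Rizzi, Unified synthetic Ricci curvature lower bounds for Riemannian and sub-Riemannian structures, arXiv preprint, 2022.
\bibitem{BR} D. Barilari and L. Rizzi, Sub-Riemannian interpolation inequalities, {\em Invent. Math.} 215 (2019).
\bibitem{BG} F. Baudoin and N. Garofalo, Curvature-dimension inequalities and Ricci lower bounds for sub-Riemannian manifolds with transverse symmetries, {\em J. Eur. Math. Soc.} 19 (2017).
\bibitem{CS} L. Caffarelli and L. Silvestre, An extension problem related to the fractional Laplacian, {\em Comm. Partial Differential Equations} 32 (2007).
\bibitem{CLSS} J. A. Carrillo, S. Lisini, G. Savar\'e and D. Slep\v{c}ev, Nonlinear mobility continuity equations and generalized displacement convexity, {\em J. Funct. Anal.} 258 (2010).
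\bibitem{DS} S. Daneri and G. Savar\'e, Eulerian calculus for the displacement convexity in the Wasserstein distance, {\em SIAM J. Math. Anal.} 40 (2008).
\bibitem{DH} S. Dave and S. Haller, Graded hypoellipticity of BGG sequences, {\em Ann. Global Anal. Geom.} 62 (2022). Numbering as in the long preprint version, arXiv:1705.01659.
\bibitem{DNS0} J. Dolbeault, B. Nazaret and G. Savar\'e, On the Bakry--Emery criterion for linear diffusions and weighted porous media equations, {\em Commun. Math. Sci.} 6 (2008).
\bibitem{DNS} J. Dolbeault, B. Nazaret and G. Savar\'e, A new class of transport distances between measures, {\em Calc. Var. Partial Differential Equations} 34 (2009).
\bibitem{DNS2} J. Dolbeault, B. Nazaret and G. Savar\'e, From Poincar\'e to logarithmic Sobolev inequalities: a gradient flow approach, {\em SIAM J. Math. Anal.} 44 (2012).
\bibitem{DT} S. Dragomir and G. Tomassini, {\em Differential Geometry and Analysis on CR Manifolds}, Birkh\"auser, 2006.
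\bibitem{DM} B. Driver and T. Melcher, Hypoelliptic heat kernel inequalities on the Heisenberg group, {\em J. Funct. Anal.} 221 (2005).
\bibitem{FL} Q. Feng and W. Li, Entropy dissipation for degenerate stochastic differential equations via sub-Riemannian density manifold, arXiv:1910.07480.
\bibitem{FS} G. Folland and E. Stein, {\em Hardy Spaces on Homogeneous Groups}, Princeton University Press, 1982.
\bibitem{Gr} A. Greenleaf, The first eigenvalue of a sublaplacian on a pseudohermitian manifold, {\em Comm. Partial Differential Equations} 10 (1985).
\bibitem{J} N. Juillet, Geometric inequalities and generalized Ricci bounds in the Heisenberg group, {\em Int. Math. Res. Not.} (2009).
\bibitem{Ku} K. Kuwada, Duality on gradient estimates and Wasserstein controls, {\em J. Funct. Anal.} 258 (2010).
\bibitem{Li} W. Li, Diffusion hypercontractivity via generalized density manifold, arXiv preprint, July 2019.
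\bibitem{OV} F. Otto and C. Villani, Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality, {\em J. Funct. Anal.} 173 (2000).
\bibitem{OW} F. Otto and M. Westdickenberg, Eulerian calculus for the contraction in the Wasserstein distance, {\em SIAM J. Math. Anal.} 37 (2005).
\bibitem{PS} S. Papadima and A. Suciu, Vanishing resonance and representations of Lie algebras, {\em J. Reine Angew. Math.} 706 (2015).
\bibitem{vRS} M.-K. von Renesse and K.-T. Sturm, Transport inequalities, gradient estimates, entropy and Ricci curvature, {\em Comm. Pure Appl. Math.} 58 (2005).
\bibitem{RS} L. Rizzi and G. Stefani, Failure of curvature-dimension conditions on sub-Riemannian manifolds via tangent isometries, {\em J. Funct. Anal.} 285 (2023).
\bibitem{Ru1} M. Rumin, Formes diff\'erentielles sur les vari\'et\'es de contact, {\em J. Differential Geom.} 39 (1994).
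\bibitem{Ru2} M. Rumin, Differential geometry on C-C spaces and application to the Novikov--Shubin numbers of nilpotent Lie groups, {\em C. R. Acad. Sci. Paris S\'er. I} 329 (1999).
\bibitem{Sm} K. T. Smith, Inequalities for formally positive integro-differential forms, {\em Bull. Amer. Math. Soc.} 67 (1961).
\bibitem{St} G. Stefani, Generalized Bakry--\'Emery curvature condition and equivalent entropic inequalities in groups, {\em J. Geom. Anal.} 32 (2022).
\bibitem{VSC} N. Varopoulos, L. Saloff-Coste and T. Coulhon, {\em Analysis and Geometry on Groups}, Cambridge University Press, 1992.
\end{thebibliography}
\end{document}
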